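# A Constructive Characterization of Linear Complementarity Problems as Linear Programs: Polyhedral Cones and Convex Solution Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that every solvable linear complementarity problem is solved by a linear program over its feasible set, with a cost vector specified by bilinear conditions. We give an algorithm that computes such a vector, over the nonnegative orthant or any proper rational polyhedral cone.

The right-hand side is joined to an already solved one by a generic segment, along which the solution sets are assumed nonempty and convex. This assumption holds for every feasible problem with a sufficient matrix. Suppose the segment can be cut into $\kappa$ pieces, on each of which some polynomial curve of degree at most $d$ supplies suitable cost vectors. Then the running time is $\kappa$ times a polynomial in $d$ and the input length. Neither the pieces nor the curves need be known. Convexity cannot be dropped unless P = NP.

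We also extend the characterization to all proper cones. For polyhedral cones we determine exactly when one cost vector serves every right-hand side in $R^n$. Given the extreme rays and facets of the cone, the existence of such a vector is decidable in polynomial time.

## 1. INTRODUCTION

Let $K\subset R^n$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $K^*$ be its dual. A matrix $M\in R^{n\times n}$ and a vector $q\in R^n$ define the linear complementarity problem

$$x\in K,\qquad w=Mx+q\in K^*,\qquad x^Tw=0. \tag{1}$$

The classical problem has $K=R^n_+$. Replacing the last condition by a linear objective gives

$$\text{minimize } p^Tx\quad\text{subject to}\quad x\in K,\quad Mx+q\in K^*. \tag{2}$$

We say that **$p$ solves $q$** if (2) has an optimal solution and all its optimal solutions satisfy (1).

For the orthant, Mangasarian [14, Theorem 1] proved that (1) is solvable exactly when (2) is solvable for some $p$ obeying a bilinear system, and that such a $p$ solves $q$. He simplified the system in [15]. He also identified the weakness of the theorem: it does not tell us how to find $p$ [14, Remark 2]. Since (1) is NP-complete [4], an efficient method must be expected to need some hypothesis.

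The most studied hypothesis is that $M$ is a hidden Z-matrix, in which case one $p$ solves all feasible $q$ [13, 5]. When $M$ is also a P-matrix, this $p$ can be found by linear programming [19; 11, Proposition 3.16]. Recently AlAli, Jiang and Peng [1] posed the question of finding $p$ again and studied iterative corrections of the cost vector. A different approach, for sufficient matrices, uses interior-point methods, whose bounds depend on the handicap of the matrix or of a rescaling of it [9].

Our main result, Theorem 2, finds $p$ without assuming that any cost vector serves all right-hand sides. It applies along a generic segment of right-hand sides with nonempty convex solution sets. Its running time is governed by the simplest piecewise polynomial choice of cost vectors that *exists* along that segment. Up to a polynomial factor, it is never slower than pivoting along the segment, and it can be exponentially faster. For example, a P-matrix problem is solvable in polynomial time whenever the cost vector can be chosen to depend only on the signs of $q$. To our knowledge these results are new even for the orthant. We do not claim a polynomial bound for all P-matrices.

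Section 2 contains the lemmas on segments. Section 3 extends Mangasarian's characterization to proper cones (Theorem 1), proves Theorem 2, and examines its hypotheses. Section 4 gives polynomial special cases and characterizes the vectors $p$ that solve every $q\in R^n$ over a polyhedral cone (Theorem 3). Section 5 gives examples.

For polyhedral $K$ we shall need the linear programming dual of (2),

$$\text{maximize } -q^Ty\quad\text{over}\quad D=\{y\in K:\ v=p-M^Ty\in K^*\}. \tag{3}$$

Feasible points of (2) and (3) are both optimal exactly when $v^Tx=w^Ty=0$.

We often write a solution of (1) as a pair $z=(x,w)$. The relative interior of a set is denoted by ri, and $e$ is a vector of ones. Faces of $K$ include $\{0\}$ and $K$. For a face $F$ put
$$F^\Delta=K^*\cap F^\perp,\qquad Z_F=F\times F^\Delta .$$
For $x\in K$, let $\varphi(x)$ be the smallest face containing $x$. For $w\in K^*$, let $\psi(w)=K\cap w^\perp$.

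In algorithmic statements the data are rational, $K$ is given by finitely many generators, and $L$ is the total encoding length of the input. On the orthant we use the following facts [6, 7]:

- $M$ is a P-matrix exactly when (1) has a unique solution for every $q$. In that case every principal submatrix $A$ of $M$ or $M^T$ admits $x>0$ with $Ax>0$.
- $M$ is column sufficient exactly when all solution sets of (1) are convex.
- If $M$ is sufficient, then in addition (1) is solvable whenever (2) is feasible.

## 2. PRELIMINARIES

In this section $K$ is polyhedral. Then $F\mapsto F^\Delta$ is an inclusion-reversing bijection between the faces of $K$ and those of $K^*$, and $F^\Delta$ spans $F^\perp$.

A pair $z=(x,w)\in K\times K^*$ is complementary exactly when $\varphi(x)\subset\psi(w)$. It lies in $Z_F$ exactly when $\varphi(x)\subset F\subset\psi(w)$, and in $\operatorname{ri}Z_F$ exactly when these three faces coincide. Since strict inequalities persist under small changes, every complementary pair $z'$ sufficiently near a complementary pair $z$ satisfies

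$$\varphi(x)\subset\varphi(x')\subset\psi(w')\subset\psi(w). \tag{4}$$

We store a face as the list of generators it contains. Linear programming then yields $\varphi(x)$, $\psi(w)$, and points of $\operatorname{ri}F$ and $\operatorname{ri}F^\Delta$ in polynomial time.

For faces $E\subset F$ let
$$V(E,F)=F^\perp+M\operatorname{span}E .$$
This subspace has codimension at least $\dim F-\dim E$. If $z$ solves (1), then $q\in V(\varphi(x),\psi(w))$.

Call $F$ *nonsingular* if $V(F,F)=R^n$. Equivalently, the form $y^TMx$ is nondegenerate on $\operatorname{span}F$, so the notion is the same for $M$ and $M^T$. For nonsingular $F$, let $z_F(q)$ be the unique pair in $\operatorname{span}F\times F^\perp$ with $w-Mx=q$. A solution is *nondegenerate* if it lies in $\operatorname{ri}Z_F$ for a nonsingular $F$. By (4), such a solution is isolated.

Now consider the segment
$$q(t)=(1-t)q^0+tq,\qquad 0\le t<1 .$$
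Call $t$ *critical* if $q(t)$ lies in some $V(E,F)\ne R^n$. Call the segment *generic* if $0$ is not critical and no $q(t)$ lies in a $V(E,F)$ of codimension two or more. No condition is imposed on the endpoint $q$. Our hypothesis will be:

**(H)** The segment is generic, and for each $t\in[0,1)$ the solution set of (1) at $q(t)$ is nonempty and convex.

**Lemma 1.** Assume (H), and let $t$ be noncritical.

(a) The solution at $q(t)$ is unique and nondegenerate. Its face $F(t)$ is constant on every interval free of critical values.

(b) With $F=F(t)$, a vector $p$ solves $q(t)$ if and only if $p^Th>0$ for every nonzero $h$ in
$$T_F=\{h:\ h\in K+\operatorname{span}F,\ \ Mh\in K^*+F^\perp\}.$$

(c) Given $F(t)$ and a rational $p$ that does not solve $q(t)$, one can find in polynomial time a nonzero $h\in T_F$ with $p^Th\le0$. Its encoding length is bounded by a polynomial in $L$, independently of $p$ and $t$.

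*Proof.* (a) Every solution at $q(t)$ has $V(\varphi(x),\psi(w))=R^n$. Hence $\varphi(x)=\psi(w)$ is a nonsingular face $F$. The solution is isolated, and therefore unique by convexity. For $t'$ near $t$ the pair $z_F(q(t'))$ stays in $\operatorname{ri}Z_F$, so $F(t)$ is locally constant.

(b) By (a), $p$ solves $q(t)$ exactly when this solution is the unique minimizer of (2). The cone of feasible directions at it is $T_F$.

(c) Choose $r\in\operatorname{ri}F^\Delta$ and $s\in\operatorname{ri}F$ of polynomial length, and put $\hat p=r+M^Ts$. For $h\in T_F$ both $r^Th$ and $s^TMh$ are nonnegative. If both vanish, then $h\in\operatorname{span}F$ and $Mh\in F^\perp$, so $h=0$.

Thus $\{h\in T_F:\hat p^Th=1\}$ is a polytope, and by (b) the minimum of $p^Th$ on it is nonpositive. Using the generators of $K$, write this minimization as a linear program in standard form and take a basic optimal solution. Its length is bounded in terms of the constraints, which involve neither $p$ nor $t$. □

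The next lemma is the single or double pivot of parametric principal pivoting [6], stated for cones.

**Lemma 2.** Assume (H). Let $a<b$ be noncritical rationals with at most one critical value between them. Then $F(b)$ can be computed from $F(a)$ in polynomial time.

*Proof.* Put $F=F(a)$. If $z_F(q(b))\in Z_F$, then $F(b)=F$.

Otherwise $F(b)\neq F$, and there is exactly one critical $\tau\in(a,b)$. It is the largest $t$ with $z_F(q(t))\in Z_F$, so a linear program finds it. By continuity,
$$z=z_F(q(\tau))\in Z_F,\qquad z'=z_{F(b)}(q(\tau))\in Z_{F(b)}$$
are solutions at $q(\tau)$. We know $z$, and $z\notin\operatorname{ri}Z_F$.

By genericity, every solution at $q(\tau)$ has $\dim\psi(w)-\dim\varphi(x)\le1$. It therefore belongs to $Z_E$ only for $E=\varphi(x)$ and $E=\psi(w)$. In particular $z$ belongs to $Z_F$ and to exactly one other cone $Z_H$, and $H$ can be computed. If $z'=z$, then $F(b)=H$, and $H$ is nonsingular.

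Suppose $z'\ne z$. By convexity the segment $[z,z']$ consists of solutions at $q(\tau)$. Only $z$ among them lies in $Z_F$, because $F$ is nonsingular. By (4), the other points of the segment near $z$ lie in $\operatorname{ri}Z_H$. Hence $H$ is singular, and
$$z'\in(\operatorname{span}Z_H)\cap(K\times K^*)=Z_H .$$

Since $q(\tau)\in V(H,H)$, this subspace has codimension exactly one. The solutions at $q(\tau)$ that lie in $Z_H$ therefore form a one-dimensional polyhedron $I$. As $I$ meets $\operatorname{ri}Z_H$, we have $\operatorname{ri}I\subset\operatorname{ri}Z_H$. Neither $z$ nor $z'$ lies in $\operatorname{ri}Z_H$, since $F$ and $F(b)$ differ from $H$. So they are the two endpoints of $I$. A linear program finds $z'$, and $F(b)$ is the one of $\varphi(x')$, $\psi(w')$ that differs from $H$.

Testing whether $H$ is singular tells us which case occurs. □

**Lemma 3.** (a) The critical values of a generic segment are rational, with denominators at most a computable bound $\Delta=2^{\operatorname{poly}(L)}$.

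(b) Given arbitrary $q^0$, $q$ and $\rho>0$, one can compute in polynomial time a point $q^1$ with $\|q^1-q^0\|_\infty<\rho$ such that the segment from $q^1$ to $q$ is generic.

*Proof.* By Cramer's rule, the orthogonal complements of $V(E,F)$ and $V(E,F)+Rq$ have integer bases of length polynomial in $L$, uniformly in $E$ and $F$.

(a) If $q(t)\in V(E,F)\neq R^n$, then some such basis vector $u$ has $u^Tq(t)=0\ne u^Tq^0$. Thus $t=u^Tq^0/u^T(q^0-q)$.

(b) It suffices that $q^1$ avoid every proper subspace $V(E,F)$, and also $V(E,F)+Rq$ whenever $V(E,F)$ has codimension at least two. Each of these lies in a hyperplane $u^\perp$ with $u$ of polynomial length. Put $q^1=q^0+(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Each $u^Tq^1$ is a nonzero polynomial in $\epsilon$ with coefficients of polynomial length. By Cauchy's root bound, none vanishes for $0<\epsilon\le 2^{-\operatorname{poly}(L)}$. Choose such an $\epsilon<\min\{1,\rho\}$. □

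The last lemma is the standard use of the ellipsoid method to learn from counterexamples; compare [12].

**Lemma 4.** For integers $m,\ell\geq1$ there is a procedure that proposes vectors $\theta^1,\theta^2,\dots\in\mathbb Q^m$ and has the following property. Suppose each $\theta^i$ is answered by a nonzero rational vector $\alpha^i$ of length at most $\ell$ with $(\alpha^i)^T\theta^i\le0$. Then the procedure halts in time polynomial in $m$ and $\ell$, and at that point no $\theta$ satisfies $(\alpha^i)^T\theta>0$ for all $i$.

*Proof.* Suppose the strict system formed by the answers is solvable. Then $(\alpha^i)^T\theta\ge2$ has a solution with $\|\theta\|_\infty\le B=2^{\operatorname{poly}(m,\ell)}$, regardless of the number of rows. Hence
$$\Pi=\{\theta:\ \|\theta\|_\infty\le B+1,\ \ (\alpha^i)^T\theta\ge1\text{ for all }i\}$$
has volume greater than a number $\epsilon=2^{-\operatorname{poly}(m,\ell)}$ that can be fixed in advance.

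Run the central-cut ellipsoid method [10, Theorem 3.2.1] from a ball containing the box. If each centre is separated from a closed convex subset of that ball, the method encloses the subset in an ellipsoid of volume at most $\epsilon$ in polynomial time. Separate centres outside the box by a box inequality, and propose all other centres. Every answer separates its centre from $\Pi$. So when the method halts, the volume of $\Pi$ is at most $\epsilon$, a contradiction. □

## 3. PRINCIPAL RESULTS

Call $(g,f)$ a *nonorthogonal pair* if $g$ generates an extreme ray of $K$, $f$ generates an extreme ray of $K^*$, and $f^Tg>0$. On the orthant these pairs are $(e_i,e_i)$, up to scaling. The conditions below then become, column by column, those of [14, Theorem 2], which are a special case of Mangasarian's general system. The orthant case of Theorem 1 is essentially his [14, 15].

**Theorem 1.** Let $K$ be any proper cone. Problem (1) is solvable if and only if (2) has an optimal solution for some

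$$p=r+M^Ts,\qquad r\in K^*,\quad s\in K, \tag{5a}$$

such that every nonorthogonal pair $(g,f)$ admits $u\in Rg-K$, $u'\in Rf-K^*$ and $c\ge0$ with

$$Mu=u'+cq, \tag{5b}$$

$$r^Tu+s^Tu'\ge0,\qquad r^T(u+cg)+s^T(u'+cf)>0. \tag{5c}$$

Every such $p$ solves $q$. If (1) has a solution in $Z_F$, one may take any $r\in\operatorname{ri}F^\Delta$ and $s\in\operatorname{ri}F$.

*Proof.* Up to a constant, the objective of (2) is $\sigma=r^Tx+s^Tw\geq0$.

Assume (5), and suppose an optimal pair $(x,w)$ has $x^Tw>0$. Decomposing $x$ and $w$ into extreme vectors gives a nonorthogonal pair and an $\epsilon>0$ with $x-\epsilon g\in K$ and $w-\epsilon f\in K^*$. In particular $\sigma\ge\epsilon(r^Tg+s^Tf)$. For small $\delta>0$ the pair
$$x'=\frac{x-\delta u}{1+\delta c},\qquad w'=\frac{w-\delta u'}{1+\delta c}$$
lies in $K\times K^*$, and $w'=Mx'+q$ by (5b). With $\eta=r^Tu+s^Tu'$, the objective decreases by
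$$\frac{\delta(c\sigma+\eta)}{1+\delta c}.$$
By (5c), either $\eta>0$, or $\eta=0$ and $c(r^Tg+s^Tf)>0$. The decrease is positive in both cases, a contradiction.

Conversely, let $(x,w)\in Z_F$ solve (1); one may always take $F=\varphi(x)$. Choose $r\in\operatorname{ri}F^\Delta$ and $s\in\operatorname{ri}F$. Then $\sigma=0$, so $x$ is optimal. For every nonorthogonal pair take $u=-x$, $u'=-w$ and $c=1$. Then (5b) holds and $\eta=0$. If $r^Tg=0$, then $g$ is orthogonal to $F^\Delta$. If $s^Tf=0$, then $f\in F^\Delta$. These cannot both happen, so (5c) holds. □

The second half of this proof obtains $p$ from a solution. We now show how to find both.

Under (H), define $\kappa_d$ to be the least number of intervals into which $[0,1)$ can be divided with the following property: on each interval there is a polynomial map $p(t)$ of degree at most $d$ such that $p(t)$ solves $q(t)$ for all noncritical $t$ in that interval. The coefficients may be arbitrary real vectors.

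Let $N$ be the number of distinct faces $F(t)$. Each of them occupies an interval, on which Theorem 1 provides a constant cost vector. Therefore

$$\kappa_d\le\kappa_0\le N. \tag{6}$$

**Theorem 2.** There is an algorithm whose input consists of generators of a proper polyhedral cone $K$, a matrix $M$, vectors $q^0$ and $q$, a solution of (1) at $q^0$, and an integer $d\ge0$. If (H) holds, it returns a solution of (1) at $q$ and a vector $p$ that satisfies (5) and solves $q$. Its running time is at most
$$\kappa_d\cdot\operatorname{poly}(L,d).$$

*Proof.* **The grid.** Take $\Delta$ from Lemma 3 and the least integer $\beta$ with $2^\beta>2\Delta^2$. The grid consists of the odd multiples of $2^{-\beta}$ in $(0,1)$.

No grid point is critical. Distinct critical values differ by at least $\Delta^{-2}$, so at most one lies between neighbouring grid points. None lies before the first grid point or after the last one, which we call $\omega$. Thus the given solution determines the face at the first grid point.

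It suffices to find $F=F(\omega)$. Indeed, $z_F(q)\in Z_F$ by continuity, and Theorem 1 then supplies $p$. The algorithm stops as soon as $F(\omega)$ is known.

**One round.** The algorithm holds a grid point $a<\omega$ together with $F(a)$. Suppose a coefficient vector $\theta=(p_0,\dots,p_d)\in\mathbb Q^{n(d+1)}$ is proposed, and put $p_\theta(t)=\sum_jt^jp_j$.

A *trial* at a grid point $t$ solves (2) with right-hand side $q(t)$ and cost $p_\theta(t)$. It *succeeds* if an optimal solution is returned and that solution is complementary. A success reveals $F(t)$, by Lemma 1(a). A failure shows that $p_\theta(t)$ does not solve $q(t)$.

Make a trial at $\omega$. If it fails, set $b=\omega$ and bisect the grid between $a$ and $b$. A successful midpoint replaces $a$, and an unsuccessful one replaces $b$. Success need not be monotone in $t$. We use only the invariant that $a<b$, that $F(a)$ is known, and that the trial at $b$ failed.

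After at most $\beta$ further trials, $a$ and $b$ are neighbours. Lemma 2 now gives $F(b)$, and Lemma 1(c) gives a nonzero $h\in T_{F(b)}$ with $h^Tp_\theta(b)\le0$. Answer the proposal with
$$\alpha=(h,\ bh,\ \dots,\ b^dh),$$
and replace $a$ by $b$. The answer has three properties:

1. It is nonzero and $\alpha^T\theta\le0$.
2. Its length is at most a bound $\ell=\operatorname{poly}(L,d)$ that does not depend on $\theta$.
3. If $p_{\theta'}(b)$ solves $q(b)$, then $\alpha^T\theta'>0$, by Lemma 1(b).

**Phases.** Generate the proposals by Lemma 4, with $m=n(d+1)$. Whenever that procedure halts, start it afresh, keeping the current $a$ and $F(a)$. Call each run of the procedure a phase. A phase takes time polynomial in $L$ and $d$.

Fix a division of $[0,1)$ into $\kappa_d$ intervals as in the definition. The points $b$ at which answers are produced increase strictly throughout the algorithm. Those of a completed phase cannot all lie in one interval. If they did, property 3 would make the coefficient vector belonging to that interval a solution of all the strict inequalities of the phase, contrary to Lemma 4.

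Every completed phase therefore passes from one interval to a later one. At most $\kappa_d-1$ phases are completed, so the algorithm stops by the end of phase $\kappa_d$. □

**Remark 1.** On the orthant, let $M$ be sufficient, let $q$ be feasible, and take $q^0>0$ with solution $x=0$. The feasible right-hand sides form a convex cone, so (H) holds after the perturbation of Lemma 3(b). Thus Theorem 2 applies to every feasible problem with a sufficient matrix.

Parametric pivoting visits all $N$ faces in (6). The algorithm above needs only a polynomial amount of work for a run of faces that share a cost vector, however long the run is. Measuring an algorithm against the best piecewise description of a path is in the spirit of the straight-line complexity of [2], although the path and the method differ.

The following form of the result does not mention genericity.

**Corollary 1.** Let $K$ be polyhedral. Suppose we are given $M$, $q$, $d$, a point $q^0$ with a nondegenerate solution, and $\rho>0$. Assume there is a convex set $Q$ such that:

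- $Q$ contains $q^0+[-\rho,\rho]^n$, and its closure contains $q$;
- the solution set of (1) is convex at every point of $Q$;
- $Q$ is a union of $k$ convex sets, on each of which there is a polynomial map $p(\cdot)$ of degree at most $d$ such that $p(q')$ solves $q'$.

Then a solution at $q$, and a vector that solves $q$, can be found in time $k\cdot\operatorname{poly}(L,d)$. The sets and maps need not be known.

*Proof.* Let $F$ be the face of the given solution. The cone $F^\Delta-MF$ has facets of polynomial encoding length and contains $q^0$ in its interior. It therefore contains a box of radius $2^{-\operatorname{poly}(L)}$ about $q^0$.

Apply Lemma 3(b) within both boxes. Then $z_F(q^1)$ is a solution at $q^1$, and $[q^1,q)\subset Q$ because $q^1$ is interior to $Q$. So (H) holds on this segment. The $k$ convex sets cover it by intervals, whence $\kappa_d\le k$. □

Both convexity and genericity are needed, in the following senses.

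**Proposition 1.** Let $K=R^n_+$.

(a) If Corollary 1 held without convexity of the solution sets, even for $k=1$ and $d=0$, then P = NP.

(b) Suppose (1) could be solved in polynomial time whenever $M$ is a P-matrix and one vector solves every point of a segment, not necessarily generic, from a given $q^0>0$ to $q$. Then every P-matrix problem could be solved in polynomial time.

*Proof.* (a) Given a 3-CNF formula, represent its literals by $u_j$ and $1-u_j$. Let $(Au+b)_i$ be the sum of the literals of clause $i$, minus $1/2$. Put
$$M=\begin{pmatrix}-I&0\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}e\\b\end{pmatrix},\qquad q^0=\begin{pmatrix}e\\b+e\end{pmatrix}>0 .$$
The first block of any solution at $q$ is a satisfying 0–1 assignment.

Suppose $\bar u$ is such an assignment, and let $U=\operatorname{diag}\bar u$. The convex set
$$Q=\{(q',q''):\ q'>0,\ AUq'+q''>0\}$$
contains $q$ and the box of radius $1/4$ about $q^0$. At each of its points, the cost $(e-2\bar u,\ e)$ has the unique minimizer $(Uq',0)$, which is complementary. Running the supposed algorithm for its polynomial time bound, and checking the output, would decide satisfiability.

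(b) We may assume $q<0$. Otherwise choose a vector $c>q$ and pass to the equivalent P-matrix problem with data
$$\begin{pmatrix}1&0\\c&M\end{pmatrix},\qquad\begin{pmatrix}-1\\q-c\end{pmatrix}.$$

Let $J$ be the support of the solution. Choose $s$, zero outside $J$, with $s_J>0$ and $M_{JJ}^Ts_J>0$. Choose $r$ zero on $J$, and positive and large enough elsewhere that $p=r+M^Ts>0$. By Theorem 1, $p$ solves every positive multiple of $q$. Being positive, it also solves every nonnegative right-hand side. Hence it solves the whole segment from $q^0=-q$ to $q$. □

## 4. EXTENSIONS AND SPECIAL CASES

We first record two consequences for the classical problem.

**Corollary 2.** Let $K=R^n_+$. A solution of (1), and a vector that solves $q$, can be found in polynomial time in each of the following cases.

(a) $M$ is a P-matrix, $q$ lies in the closure of a given open orthant, and some unknown vector solves every point of that open orthant.

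(b) $M$ is column sufficient, $q$ is feasible, and there is an unknown polynomial map $p(\cdot)$ of fixed degree such that $p(q')$ solves $q'$ for every feasible $q'$.

*Proof.* (a) Let $J$ index the negative coordinates of the orthant. Find $x$, zero outside $J$, with $x_J>0$ and $M_{JJ}x_J>0$. Put $q^0_J=-M_{JJ}x_J$, and $q_i^0=1+|(Mx)_i|$ for $i\notin J$. Then $q^0$ lies in the open orthant and $x$ is a nondegenerate solution there. Apply Corollary 1 with $Q$ equal to that orthant.

(b) Apply Corollary 1 with $q^0=e$, $\rho=1/2$, and $Q$ the cone of feasible right-hand sides. □

**Remark 2.** For P-matrices, part (a) includes the sign-dependent class of [14, Corollary 3], without knowledge of the auxiliary matrices or vectors in its definition.

We next ask when one vector solves every $q\in R^n$. On the orthant the answer is known: $M$ is a hidden Z-matrix and a P-matrix, and $D$ is a combinatorial cube [17; 11, Theorems 3.14 and 3.15]. The nonempty faces of a cube correspond to the intervals of a Boolean lattice, and it is this description that extends to other cones. For faces $E\subset F$ of $K$, put
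$$D_{E,F}=\{y\in F:\ p-M^Ty\in E^\Delta\}.$$

**Theorem 3.** For a proper polyhedral cone $K$ and arbitrary $M$ and $p$, the following are equivalent.

(a) The vector $p$ solves every $q\in R^n$.

(b) $D$ is nonempty and bounded, and each nonorthogonal pair $(g,f)$ admits $u\in Rg-K$ with $Mu\in Rf-K^*$ and $p^Tu>0$.

(c) $D$ is nonempty and bounded, and $\psi(p-M^Ty)\subset\varphi(y)$ for all $y\in D$.

(d) $D$ is a polytope, and $[E,F]\mapsto D_{E,F}$ is an order isomorphism from the nonempty intervals of the face lattice of $K$ onto the nonempty faces of $D$.

When these conditions hold, (1) has exactly one solution for every $q$.

*Proof.* By duality, (2) has an optimal solution for every $q$ exactly when $D$ is nonempty and bounded. Throughout, $v=p-M^Ty$.

*(a) implies (b).* At $q=f-Mg$, the pair $(g,f)$ is feasible but not complementary, so it is not optimal. If $(x,w)$ is optimal, then $u=g-x$ satisfies $Mu=f-w$ and $p^Tu>0$.

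*(b) implies (a).* Apply Theorem 1 with $c=0$ and $(s,r)=(y,v)$ for any $y\in D$.

*(a) implies (c).* Take $y\in D$, $x\in\psi(v)$ and $w\in\varphi(y)^\Delta$. By complementary slackness, $x$ is optimal at $q=w-Mx$, so $x^Tw=0$. Thus $\psi(v)$ is orthogonal to $\varphi(y)^\Delta$, which is the required inclusion.

*(c) implies (d).* Let $y$ be a vertex of $D$. The map $(y',v')\mapsto M^Ty'+v'$ is injective on $\operatorname{span}\varphi(y)\times\psi(v)^\perp$, since otherwise $y$ could move in two opposite directions within $D$. Hence $\dim\varphi(y)\le\dim\psi(v)$. By (c) these faces are equal, say to $F$, and $F$ is nonsingular. In particular $F$ determines the vertex. Write $y=y_F$, and call $F$ *attained*.

We claim that every face is attained. Let $F$ be attained, and let $H$ be a face such that one of $F,H$ is a facet of the other. Write the two in increasing order as $E\subset E'$.

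The space $\operatorname{span}E'\times E^\perp$ has dimension $n+1$. In it, the solutions of $M^Ty+v=p$ form a line that crosses the hyperplane $\operatorname{span}F\times F^\perp$ at $(y_F,\ p-M^Ty_F)$. This point is relatively interior to the facet $Z_F$ of the cone $E'\times E^\Delta$, so the line enters that cone. Since $D$ is bounded, $D_{E,E'}$ is an edge. Its other vertex attains a face that lies between $E$ and $E'$ and differs from $F$. That face is $H$. The face lattice is connected by such steps, which proves the claim.

A nonempty face of $D$ with relative interior point $y$ equals $D_{\psi(v),\varphi(y)}$, so the map in (d) is onto. It clearly preserves inclusion. Moreover $y_H\in D_{E,F}$ exactly when $E\subset H\subset F$, so it also reflects inclusion.

*(d) implies (a).* For any $q$, problem (3) has an optimal vertex $y$, and $\{y\}=D_{F,F}$ for some $F$. Then $\varphi(y)\subset F\subset\psi(v)$. So $y$ also belongs to the vertex $D_{H,H}$ for $H=\varphi(y)$ and for $H=\psi(v)$. Injectivity gives $\varphi(y)=F=\psi(v)$. Complementary slackness now puts every optimal pair of (2) in $Z_F$.

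Finally, let $z\in Z_F$ be any solution of (1). Then $z$ and $y_F$ are optimal for (2) and (3), so all optimal pairs lie in $Z_F$. Since $F$ is nonsingular, $z$ is the only optimal pair. This proves uniqueness. □

**Corollary 3.** Let $K$ be a proper polyhedral cone.

(a) Suppose some unknown vector solves every $q\in R^n$. Then (1) can be solved in polynomial time from $M$, $q$ and generators of $K$.

(b) Suppose the extreme rays of both $K$ and $K^*$ are given. For arbitrary $M$, one can decide in polynomial time whether such a vector exists. If it does, one can also construct a linear system describing all such vectors.

*Proof.* (a) Solutions are unique by Theorem 3. Apply Corollary 1 with $Q=R^n$, $d=0$, and $q^0$ interior to $K^*$, where $x=0$ is a nondegenerate solution.

(b) Use linear programming to test whether $\{y\in K:-M^Ty\in K^*\}=\{0\}$, and reject if not. For each nonorthogonal pair, run the algorithm of (a) at $q=f-Mg$. Reject if it does not return a solution $x_{gf}$ within its polynomial time bound. Otherwise form the linear system

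$$p\in K^*+M^TK,\qquad p^T(g-x_{gf})>0\quad\text{for all nonorthogonal pairs}. \tag{7}$$

Every solution of (7) satisfies Theorem 3(b). Conversely, if $p$ solves every $q$, then no rejection occurs. In that case $x_{gf}$ is the unique solution of (1), and hence the unique minimizer of (2), at $f-Mg$. So $p$ satisfies (7). One more linear program decides whether (7) is solvable. □

**Remark 3.** Substituting $x=G\lambda$, where the columns of $G$ generate $K$, turns (1) into a classical problem with matrix $G^TMG$. This does not reduce Theorem 3 to the theory of hidden Z-matrices. Under the conditions of the theorem, some $x\in K$ has $Mx$ interior to $K^*$, so the classical problem is feasible for every right-hand side. If $G^TMG$ were hidden Z, Theorem 3 on the orthant would make it a P-matrix. But it is singular whenever $K$ is not simplicial.

**Remark 4.** The polar of the polytope in Theorem 3(d) is an *antiprism* of a cross-section of $K$; see Broadie [3] and Dobbins [8]. Dobbins constructed a 4-polytope that has no antiprism. On the cone over that polytope in $R^5$, therefore, no matrix whatever admits a vector that solves every $q$.

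## 5. EXAMPLES

**Example 1.** The circulant matrix
$$C=\begin{pmatrix}1&-3&9\\9&1&-3\\-3&9&1\end{pmatrix},\qquad C^{-1}=\frac1{28}\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},$$
has principal minors $1$, $28$ and $784$. It is a P-matrix and is not positive semidefinite.

No vector solves every $q$. For the face $F=R_+e_1$, the cone $T_F$ contains $e_1$ and $e_3-9e_1$. A vector serving a nondegenerate solution on this face must therefore have $p_3>9p_1>0$. The three cyclic versions of this condition are inconsistent. So $C$ is not a hidden Z-matrix.

On the other hand, $p=(10,-2,118)$ equals $r+C^Ts$ in each of the following ways.

| $s$ | $r$ |
|---|---|
| $(10,0,0)$ | $(0,28,28)$ |
| $(1,1,0)$ | $(0,0,112)$ |
| $(13,0,1)$ | $(0,28,0)$ |
| $(13,1,4)$ | $(0,0,0)$ |

By Theorem 1, $p$ solves every $q$ whose solution has $x_1>0$. This includes all $q<0$, because then $x=C^{-1}(w-q)>0$. It also includes all $q$ with $q_1<0<q_3$: there $x_1=0$ would give $w_3>0$, then $x_3=0$, and then $w_1<0$. Thus each open orthant is served by $e$ or by a cyclic shift of $p$.

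Now let $M$ be the direct sum of $k$ copies of $C$ and the lower triangular matrix of order $k$ with ones on the diagonal and twos below it. One vector serves all right-hand sides of the triangular block [14, Theorem 4(c)]. Hence Corollary 2(a) applies to $M$ for every $q$. Yet $M$ is not hidden Z, and Lemke's method takes exponentially many pivots on the triangular block for suitable $q$ [18]. The block structure serves only to verify these claims; the algorithm does not use it.

**Example 2.** Let $K$ be polyhedral and $M^T=-M$. For feasible $q$, take $p=q$. Then (2) and (3) have the same feasible set and opposite objectives, so their optimal value is zero. Since $q^Tx=x^Tw$, the optimal set of (2) is the solution set of (1). Hence (H) holds and $\kappa_1=1$ on every generic segment of feasible right-hand sides.

In contrast, $\kappa_0=N$. Indeed, by Lemma 1(b), a vector $p$ that solves a noncritical $q(t)$ lies in the interior of
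$$T_F^*=F^\Delta+M^TF=F^\Delta-MF,\qquad F=F(t).$$
So the problem with right-hand side $p$ has a nondegenerate, hence unique, solution in $\operatorname{ri}Z_F$. Thus $p$ determines $F$. Allowing degree one can therefore reduce the number of pieces from $N$ to one.

**Example 3.** The cone $K=\{(x_0,\bar x)\in R\times R^k:\ x_0\ge\|\bar x\|_1\}$ has $2k$ extreme rays and $2^k$ facets. Let $M=\operatorname{diag}(1,A)$, where $A^{-T}$ has positive diagonal and is strictly diagonally dominant by rows. The matrix $A$ need not be symmetric or positive semidefinite. A symmetric form of this hypothesis appears in the comparison of the Lasso with the Dantzig selector in [16].

For $p=(1,0)$, the set
$$D=\{(y_0,\bar y):\ \|\bar y\|_1\le y_0,\ \ \|A^T\bar y\|_\infty\le1-y_0\}$$
is nonempty and bounded. We check Theorem 3(c). If $y_0=1$, then $\bar y=0$ and $\varphi(y)=K$.

Otherwise put $u=A^T\bar y$. A generator $g=(1,\sigma e_i)$, with $\sigma=\pm1$, lies in $\psi(v)$ only if $\sigma u_i=1-y_0=\|u\|_\infty>0$. Diagonal dominance then gives $\sigma\bar y_i>0$. So $y-\epsilon g\in K$ for small $\epsilon>0$, and $g\in\varphi(y)$. Hence $p$ solves every $q$, although for $k\ge2$ the cone is not simplicial.

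## REFERENCES

1. W. AlAli, X. Jiang & J. Peng: "A relaxation and rectification (ReCR) framework for systems with linear and complementary constraints," arXiv:2606.28563, 2026.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura & L. A. Végh: "Interior point methods are not worse than simplex," *Proc. 63rd IEEE FOCS*, 2022.
3. M. N. Broadie: "A theorem about antiprisms," *Linear Algebra Appl.* 66, 1985, 99–111.
4. S. J. Chung: "NP-completeness of the linear complementarity problem," *J. Optim. Theory Appl.* 60, 1989, 393–399.
5. R. W. Cottle & J.-S. Pang: "On solving linear complementarity problems as linear programs," *Math. Programming Study* 7, 1978, 88–107.
6. R. W. Cottle, J.-S. Pang & R. E. Stone: *The Linear Complementarity Problem*, Academic Press, 1992.
7. R. W. Cottle, J.-S. Pang & V. Venkateswaran: "Sufficient matrices and the linear complementarity problem," *Linear Algebra Appl.* 114/115, 1989, 231–249.
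8. M. G. Dobbins: "Antiprismless, or: Reducing combinatorial equivalence to projective equivalence in realizability problems for polytopes," arXiv:1307.0071.
9. M. E.-Nagy & L. A. Végh: "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.
10. M. Grötschel, L. Lovász & A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
11. L. Klaus: "A strongly polynomial reduction for linear programs over grids," arXiv:1405.1827, 2014.
12. W. Maass & G. Turán: "How fast can a threshold gate learn?," in *Computational Learning Theory and Natural Learning Systems*, Vol. I, MIT Press, 1994.
13. O. L. Mangasarian: "Linear complementarity problems solvable by a single linear program," *Math. Programming* 10, 1976, 263–270.
14. O. L. Mangasarian: "Characterization of linear complementarity problems as linear programs," Computer Sciences Technical Report 271, University of Wisconsin, Madison, 1976.
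15. O. L. Mangasarian: "Simplified characterizations of linear complementarity problems solvable as linear programs," *Math. Oper. Res.* 4, 1979, 268–273.
16. N. Meinshausen, G. Rocha & B. Yu: "Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig," *Ann. Statist.* 35, 2007; arXiv:0803.3134.
17. W. D. Morris, Jr. & J. Lawrence: "Geometric properties of hidden Minkowski matrices," *SIAM J. Matrix Anal. Appl.* 10, 1989, 229–232.
18. K. G. Murty: "Computational complexity of complementary pivot methods," *Math. Programming Study* 7, 1978, 61–73.
19. J.-S. Pang: "On discovering hidden Z-matrices," in *Constructive Approaches to Mathematical Models*, Academic Press, 1979.
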